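# WEAK AND STRONG TAILS, RANDOM GEOMETRY AND THE STRONG LAW OF LARGE NUMBERS FOR EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

We compare the tail of the supremum of an empirical process, built on arbitrary independent variables and a countable class of functions, with the largest tail of a single function. Beyond a multiple of the typical size of the sums, the first is controlled by the second unless one observation is large or the class nearly shatters a heavy part of the sample. This gives two-sided estimates, with numerical constants, for all moments of the norm of a sum of independent centered random vectors. It also gives necessary and sufficient conditions for the strong law of large numbers in any separable Banach space, with no boundedness or moment assumption. After symmetrization, these are the weak law, a family of scalar strong laws and a condition on the random geometry of the sample. The last condition is reduced to scalar ones in $L_\alpha$, $2\le\alpha<\infty$. In general it is not detected by product changes of measure of prescribed entropy. We also obtain a dimension-free comparison of weak and strong moments for matrices with independent rows.

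*AMS subject classifications.* 60B12, 60E15, 60F15.

*Key words and phrases.* Empirical processes, weak and strong moments, random geometry, strong law of large numbers.

## 1. Introduction

Let $(X_i)_{i\ge1}$ be independent random variables with values in a measurable space $\mathscr X$. Their laws are arbitrary. A *class* is a nonempty countable family $\mathscr F$ of real measurable functions on $\mathscr X$ such that $\|f(x)\|_{\mathscr F}=\sup_{f\in\mathscr F}|f(x)|$ is finite for every $x$. For a finite set $I$, put $S_I(f)=\sum_{i\in I}f(X_i)$, and write $S_n$ when $I=\{1,\dots,n\}$. With $n$ fixed, we set
$$Z=\|S_n(f)\|_{\mathscr F},\qquad \pi(t)=\sup_{f\in\mathscr F}\Pr\{|S_n(f)|>t\},\qquad \sigma_p=\sup_{f\in\mathscr F}\|S_n(f)\|_p ,$$
and call $\pi$ and $\sigma_p$ the weak tail and the weak moment. We denote by $M$ any number such that
$$\Pr\{\|S_I(f)\|_{\mathscr F}>M\}\le \tfrac1{32}\qquad\text{for all } I\subset\{1,\dots,n\}. \tag{1}$$
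Sums in a separable Banach space correspond to a countable norming set $\mathscr F$ of linear functionals. We say that $X_i$ is *symmetric* if $(f(X_i))_{f\in\mathscr F}$ and $(-f(X_i))_{f\in\mathscr F}$ have the same law. Throughout, $(\varepsilon_i)$ is an independent sequence of random signs. The letter $K$ denotes a constant, numerical unless its parameters are indicated, which may change between occurrences.

Ledoux and Talagrand [11] extended Kolmogorov's law of the iterated logarithm and Prokhorov's law of large numbers [17] to empirical processes. Their theorems follow a principle already present in the work of Kuelbs and Zinn [6]: an almost sure statement should amount to the corresponding statement in probability together with a scalar condition. The principle is proved there for suitably bounded summands. Their isoperimetric argument sets aside a few exceptional observations and bounds each of them by its norm.

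Later results measure large observations in the same way. These include the sufficient conditions of [12] and [13, Chapter 7], Talagrand's inequality [19] and its unbounded forms [1, 3]. For centered variables and $p\ge2$, one obtains
$$\|Z\|_p\le K\Big(EZ+\sqrt p\,\sigma_2+p\,\big\|\max_{i\le n}\|f(X_i)\|_{\mathscr F}\big\|_p\Big),$$
which cannot be reversed.

On the line the picture is complete. Nagaev [16] found necessary and sufficient conditions for the strong law, and two-sided estimates of moments and tails are given in [8] and [5]. For vectors, the equivalence of $\|Z\|_p$ and $EZ+\sigma_p$ is known for series with fixed vector coefficients, when the scalar variables are signs [2], have log-concave tails [7] or have regularly growing moments [10]. It fails in general. In $\ell_2$, let $X_i=\pm e_i$ with probability $1/2n$ each, and $X_i=0$ otherwise. As $n\to\infty$, we have $EZ\le1$ and $\sigma_p\to0$, while $\|Z\|_p$ is of order $(p/\log p)^{1/2}$.

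Our purpose is to identify what is missing. Consider the trace of the class on the sample,
$$T=\{(f(X_i))_{i\le n};\ f\in\mathscr F\}\subset\mathbb R^n .$$
For $w\in\mathbb R_+^n$ with support $A$, write $|w|=\sum_i w_i$. We say that $T$ *nearly shatters* $w$ if for every $I\subset A$ there is $y\in T$ with
$$\sum_{i\in I}(w_i-y_i)^++\sum_{i\in A\setminus I}y_i^+<\frac{|w|}4 . \tag{2}$$
If the left side could always be made zero, this would be shattering between the levels $0$ and $w_i$, in the sense of Vapnik and Chervonenkis [21]. Let $W$ be the larger of $\max_{i\le n}\|f(X_i)\|_{\mathscr F}$ and the supremum of $|w|$ over the $w$ nearly shattered by $T$ or by $-T$.

Section 2 proves that, for all $t>0$,
$$\Pr\{Z>K(t+M)\}\le K\pi(t)+\Pr\{W>t\}.$$
For symmetric variables, each term on the right is in turn bounded by a tail of $Z$. Thus a large deviation is due either to one nonrandom function or to the geometry of the sample. If $W$ is replaced by the hereditary discrepancy of $T$, the constant multiplying the level of the weak tail can be taken arbitrarily close to $1$.

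The proof also starts from isoperimetry, but it keeps the exceptional observations. We label the sample at random, select a function from one part and evaluate it on another. The exceptional observations are so few that their labels can be prescribed at a small cost in probability. Unless they are nearly shattered, some prescription forces the selected function to be large on the second part. Splitting the sample goes back to [21], and describing a function by a few observations is the idea of sample compression [14]. The comparison theorem of [11] controls the effect of the labels that are not prescribed.

Section 3 deals with moments. For centered variables and all $p\ge1$,
$$K^{-1}\|Z\|_p\le EZ+\sigma_p+\|W\|_p\le K\|Z\|_p .$$
The geometric term can often be computed. For example, if $A$ is any matrix with independent rows $Y_i$, then for $p\ge2$ and $0<\eta<1$, in Euclidean norms,
$$(E\|A\|^p)^{1/p}\le(1+\eta)\sup_{\|u\|\le1}(E\|Au\|^p)^{1/p}+K(\eta)\Big(E\|A\|+\big(E\max_i\|Y_i\|^p\big)^{1/p}\Big).$$

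Section 4 characterizes the strong law of large numbers for every nondecreasing normalization tending to infinity. We know of no earlier necessary and sufficient condition valid for arbitrary independent vectors in an arbitrary separable Banach space. We also show that, for symmetric variables satisfying the weak law and having negligible discrepancy, the upper limit of the normalized supremum is attained along a nonrandom sequence of functions.

The condition on $W$ concerns the joint law of the sample, and we do not reduce it in general to a formula in the individual laws. Section 5 shows that the method which produces such formulas on the line fails already in $c_0$.

## 2. A comparison theorem for tails

For a bounded set $T\subset\mathbb R^n$, define
$$U(T)=\sup_{y\in T}\max_i|y_i|,\qquad b(T)=E\sup_{y\in T}\Big|\sum_i\varepsilon_iy_i\Big|,$$
and the hereditary discrepancy
$$D(T)=\max_{A\subset\{1,\dots,n\}}\ \min_{\chi\in\{-1,1\}^A}\ \sup_{y\in T}\Big|\sum_{i\in A}\chi_iy_i\Big| .$$
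When $T$ is the trace on the sample, we write $U$, $b$, $D$. These are random variables, and so is $W$, since rational $w$ suffice in (2). We write $b_I$ for the Rademacher average over the coordinates in $I$. It is increasing and subadditive in $I$. We also put $w(I)=\sum_{i\in I}w_i$.

We shall use three standard facts. First, if the $\varphi_i$ are contractions vanishing at $0$, the comparison theorem [11, Theorem 5] (see also [13, Theorem 4.12]) gives
$$b\big(\{(\varphi_i(y_i));\ y\in T\}\big)\le3b(T). \tag{3}$$
Second, if the $\delta_i$ are independent $\{0,1\}$-valued variables of mean $\theta$, symmetrization gives
$$E\sup_{y\in T}\Big|\sum_i(\delta_i-\theta)y_i\Big|\le b(T). \tag{4}$$
Third, the $L_2$ norm of a vector-valued Rademacher sum is at most $\sqrt2$ times its $L_1$ norm [9]. By the Paley–Zygmund inequality, applied conditionally on the sample,
$$\Pr\{b>2u\}\le8\Pr\Big\{\Big\|\sum_{i\le n}\varepsilon_if(X_i)\Big\|_{\mathscr F}>u\Big\},\qquad u\ge0. \tag{5}$$

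**Lemma 1.** *We have $U\le D\le b$ and $W\le4D$.*

*Proof.* The first two inequalities are clear. Let $T$ or $-T$ nearly shatter $w$, with support $A$, and let $\chi$ be any signs on $A$. Changing $\chi$ into $-\chi$, we may assume that $I=\{\chi=1\}$ satisfies $w(I)\ge|w|/2$. The point $y$ of (2) then has $\sum_A\chi_iy_i\ge w(I)-|w|/4\ge|w|/4$. □

The next lemma is the isoperimetric step of [11].

**Lemma 2.** *Let $q\ge2$ and $m\ge1$ be integers. Outside an event of probability at most $2^qq^{-m}$, there is a set $H\subset\{1,\dots,n\}$ with $\operatorname{Card}H\le m$ and $b_{H^c}\le4qM$.*

*Proof.* Given the signs, $\sum\varepsilon_if(X_i)$ has the form $S_I(f)-S_{I^c}(f)$. By (1) and (5), the set $G=\{b\le4M\}\subset\mathscr X^n$ has probability at least $1/2$. We apply Talagrand's inequality [18, Theorem 3.1.1]: outside a set of outer probability at most $\Pr(G)^{-q}q^{-m}$, there are $x^1,\dots,x^q\in G$ such that $X_i\in\{x^1_i,\dots,x^q_i\}$ for all but at most $m$ indices $i$. Monotonicity and subadditivity of $b_I$ give the result. □

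We now isolate the geometric property that the proof needs. Call $T$ *$(\beta,L,v)$-rigid* if $U(T)\le v$ and the following holds both for $T'=T$ and for $T'=-T$. For every $w\in\mathbb R^n_+$, with support $A$, there is $I\subset A$ such that
$$\sum_{i\in A\setminus I}y_i^++L\sum_{i\in I}(w_i-y_i)^+\ge\beta|w|-v\qquad\text{for all }y\in T'. \tag{6}$$
In words, a point that dominates $w$ on $I$ must also be large outside $I$. For $T'=\pm T$, let
$$T'_w=\{(\min(y_i^+,w_i))_{i\le n};\ y\in T'\}.$$

**Lemma 3.**

(i) *$T$ is $(1/4,1,W)$-rigid.*

(ii) *If $\theta=2^{-l}$, $l\ge1$, then $T$ is $(1-\theta,1/\theta,D/\theta)$-rigid.*

(iii) *Let $0<\theta<1/2$. If $U\le v$ and $b(T'_w)\le\theta^2|w|+v$ for $T'=\pm T$ and all $w$, then $T$ is $(1-2\theta,1/\theta,v/\theta)$-rigid.*

*Proof.* (i) If $|w|\le W$, the right side of (6) is not positive. Otherwise $w$ is not nearly shattered, and we take a set $I$ for which no $y$ satisfies (2).

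(ii) We use repeated halving, as in [15]. Let $A_0=A$. Given $A_j$, choose signs on it of discrepancy at most $D$, and let $A_{j+1}$ be the sign class of larger $w$-mass. Then $|\sum_{A_{j+1}}y_i-\frac12\sum_{A_j}y_i|\le D/2$ on $T'$. Hence $I=A_l$ satisfies $w(I)\ge\theta|w|$ and $|\sum_Iy_i-\theta\sum_Ay_i|\le D$ on $T'$. It follows that
$$\sum_{A\setminus I}y_i\ge\Big(\frac1\theta-1\Big)\sum_Iy_i-\frac D\theta\ge(1-\theta)|w|-\frac1\theta\sum_I(w_i-y_i)^+-\frac D\theta .$$

(iii) For $I\subset A$, let $e(I)=\sup_{z\in T'_w}|\sum_Iz_i-\theta\sum_Az_i|$. Put each point of $A$ in $I$ independently with probability $\theta$. By (4), some realization satisfies
$$\Big(\frac1\theta-1\Big)w(I)-\frac{e(I)}\theta\ge(1-\theta)|w|-\frac{b(T'_w)}\theta\ge(1-2\theta)|w|-\frac v\theta .$$
For $y\in T'$ and $z_i=\min(y_i^+,w_i)$, we have $w_i-z_i\le(w_i-y_i)^+$. Therefore
$$\sum_{A\setminus I}y_i^+\ge\sum_{A\setminus I}z_i\ge\Big(\frac1\theta-1\Big)\Big(w(I)-\sum_I(w_i-y_i)^+\Big)-\frac{e(I)}\theta ,$$
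which gives (6). □

**Proposition 4.** *Let $0<\eta<1$, $L\ge1$ and $1/4\le\beta\le1$, and put $\gamma=(2-\beta)/\beta$. There is $K=K(\eta,L)$ with the following property. If $t,v>0$ and $\mathscr R$ is an event, determined by the sample, on which $T$ is $(\beta,L,v)$-rigid, then*
$$\Pr\big(\mathscr R\cap\{Z>\gamma(1+\eta)t+K(M+v)\}\big)\le K\pi(t)^{1+1/K}.$$

*Proof.* We may assume $\pi(t)<1$. It suffices to prove the bound with $\pi(t)$ replaced by an arbitrary number $\pi\in(0,1)$ such that $\pi\ge\pi(t)$.

Choose an integer $r\ge3$ such that $\theta=1/(r+3)$ satisfies $(1-5\theta)(1+\eta)\ge1$. Set
$$C=\frac2\theta\,2^{8/\theta},\qquad q=\lceil C^{4r}\rceil,\qquad m=\Big\lceil\frac{\log(1/\pi)}{2r\log C}\Big\rceil .$$
Thus $r$, $C$ and $q$ depend only on $\eta$, and
$$C^m\le C\pi^{-1/(2r)},\qquad q^{-m}\le\pi^2. \tag{7}$$
Let $s=(1+\eta)t+K_0(M+v)$, where $K_0=K_0(\eta,L)$ will be chosen below, and let $h=\theta s/m$.

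*Step 1: selection and test.* Give the indices independent labels $\xi_i$, independent of the sample. Each of the values $0,1,\dots,r$ and $*$ has probability $\theta$. Each pair $(\tau,j)$, with $\tau=\pm1$ and $j\ge1$ an integer, has probability $\theta2^{-j-1}$. For $g\in\mathscr F$, put
$$\Phi(g)=\frac1\theta\sum_{i:\,\xi_i=0}g(X_i)+L\sum_{(\tau,j)}\ \sum_{i:\,\xi_i=(\tau,j)}\tau\min(g(X_i),jh).$$
Let $\hat g$ be the first function, in a fixed enumeration of $\mathscr F$, such that $\Phi(\hat g)>\sup\Phi-v$. Let $\mathscr E^+$ be the event that
$$\sum_{i:\ \xi_i\in\{1,\dots,r\}\setminus\{a\}}\hat g(X_i)>t+M\qquad\text{for every }a=1,\dots,r. \tag{8}$$
Define $\mathscr E^-$ in the same way from the class $-\mathscr F$.

For a fixed function $g$ and a fixed set $J$, independence and (1) give $\Pr\{S_J(g)>t+M\}\le2\pi$. Condition on the labels and on the observations that enter $\Phi$. Then $\hat g$ is fixed, and the $r$ groups of observations labeled $1,\dots,r$ are independent. The $a$th event in (8) does not depend on the $a$th group. By the Loomis–Whitney inequality for product measures [4], the probability of the intersection of such events is at most the product of their probabilities raised to the power $1/(r-1)$. Hence
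$$\Pr(\mathscr E^+\cup\mathscr E^-)\le2(2\pi)^{r/(r-1)}\le8\pi^{1+1/r}. \tag{9}$$

Now fix a sample in $\mathscr R$ such that $Z>\gamma s$ and the set $H$ of Lemma 2 exists. Write $B=H^c$, and let $P_\xi$ denote probability with respect to the labels. We claim that
$$P_\xi(\mathscr E^+\cup\mathscr E^-)\ge\tfrac12C^{-m}. \tag{10}$$
Granting this, Fubini's theorem, Lemma 2, (7) and (9) yield
$$\Pr(\mathscr R\cap\{Z>\gamma s\})\le2^q\pi^2+16C\pi^{1+1/(2r)} .$$
This proves the proposition, since $\gamma\le7$. The remaining steps establish (10).

*Step 2: the exceptional observations.* After replacing $\mathscr F$ by $-\mathscr F$ if necessary, there are $f\in\mathscr F$ and $w\ge0$, with support $A\subset H$, such that
$$f(X_i)\ge w_i=j_ih\quad(i\in A),\qquad \sum_{A}j_i\le\frac{8m}\theta,\qquad S_B(f)+\beta|w|\ge(1-\theta)s, \tag{11}$$
the $j_i$ being positive integers.

Indeed, if $|S_B(f)|\ge s$ for some $f$, take $w=0$. Otherwise choose $f$ with $S_n(f)>\gamma s$, and let $z=S_B(f)\in(-s,s)$. Then
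$$\sum_{i\in H}f(X_i)^+\ge\gamma s-z\ge\frac{s-z}\beta ,$$
because the difference of the last two terms is $(1-\beta)(s+z)/\beta$. Scale down the vector $(f(X_i)^+)_{i\in H}$ so that its mass is $(s-z)/\beta\le8s$. Then round its coordinates down to multiples of $h$. The rounding removes a mass at most $mh=\theta s$, and (11) follows.

Let $I\subset A$ be the set associated with this $w$ by (6).

*Step 3: the labels in $B$.* Consider
$$N=\sum_{a=0}^r\Big\|\sum_{i\in B}(1_{\{\xi_i=a\}}-\theta)g(X_i)\Big\|_{\mathscr F}+\Big\|\sum_{(\tau,j)}\ \sum_{i\in B:\,\xi_i=(\tau,j)}\tau\min(g(X_i),jh)\Big\|_{\mathscr F}.$$
By (4), each of the first $r+1$ terms has mean at most $b_B$. In the last term, the signs $\tau$ are independent and symmetric given the rest of the labels, and the maps $y\mapsto\min(y,jh)$ are contractions vanishing at $0$. By (3), its mean is at most $3b_B$. So, with $P_\xi$-probability at least $1/2$,
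$$N\le N_0:=8(r+4)qM .$$
Fix labels on $B$ with this property, and put $N_1=(\theta^{-1}+L)N_0$.

*Step 4: the labels in $H$.* Give each $i\in I$ the label $(1,j_i)$. The other points of $H$ will receive labels in $\{1,\dots,r,*\}$, so $\Phi$ and $\hat g$ are already determined. For every $g$, the number $\Phi(g)$ differs by at most $N_1$ from
$$S_B(g)+Lw(I)-L\sum_{i\in I}(w_i-g(X_i))^+ .$$
The last sum vanishes for $g=f$. Comparing $\hat g$ with $f$, we get
$$S_B(\hat g)-L\sum_{i\in I}(w_i-\hat g(X_i))^+\ge S_B(f)-v-2N_1 .$$
Add (6) for $y=(\hat g(X_i))_{i\le n}$, and use (11). With $J=\{i\in A\setminus I;\ \hat g(X_i)>0\}$, this gives
$$S_B(\hat g)+S_J(\hat g)\ge(1-\theta)s-2v-2N_1. \tag{12}$$

Choose successively disjoint subsets $J_1,\dots,J_r$ of $J$, each maximal among the remaining points subject to $S_{J_a}(\hat g)\le\theta S_J(\hat g)$. Since $r\theta<1$ and $0<\hat g(X_i)\le v$ on $J$, we have $S_{J_a}(\hat g)\ge\theta S_J(\hat g)-v$. Give the label $a$ to the points of $J_a$, and the label $*$ to the points of $H$ not yet labeled. For each $a\in\{1,\dots,r\}$,
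$$\sum_{i:\,\xi_i=a}\hat g(X_i)\ge\theta\big(S_B(\hat g)+S_J(\hat g)\big)-N_0-v .$$
As $(r-1)\theta=1-4\theta$, it follows from (12) that every sum in (8) is at least
$$(1-5\theta)s-2v-2N_1-r(N_0+v).$$
Here $(1-5\theta)s\ge t+\frac12K_0(M+v)$, and $N_0$, $N_1$ are multiples of $M$ by constants depending only on $\eta$ and $L$. Hence (8) holds if $K_0$ is large enough.

Given the labels on $B$, the labels just prescribed on $H$ occur with probability at least $(\theta/2)^m2^{-8m/\theta}=C^{-m}$. This proves (10). □

We can now state the main result.

**Theorem 5.** *Let $X_1,\dots,X_n$ be independent, let $\mathscr F$ be a class and let $M$ satisfy (1).*

(i) *There is a numerical constant $K$ such that, for all $t>0$,*
$$\Pr\{Z>K(t+M),\ W\le t\}\le K\pi(t)^{1+1/K}.$$

(ii) *For $0<\eta<1$, there is $K=K(\eta)$ such that, for all $t>0$,*
$$\Pr\{Z>(1+\eta)t+KM,\ D\le t/K\}\le K\pi(t)^{1+1/K}.$$

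(iii) *Conversely, $\pi(t)\le\Pr\{Z>t\}$, and if the $X_i$ are symmetric,*
$$\Pr\{W>8t\}\le\Pr\{D>2t\}\le8\Pr\{Z>t\}.$$

*Proof.* For (i), use Proposition 4 with Lemma 3(i) and $v=t$.

For (ii), choose $\theta=2^{-l}$ such that $(1+\eta/3)(1+\theta)/(1-\theta)\le1+\eta/2$. Apply Proposition 4 with $\eta/3$ in place of $\eta$, and with $\beta=1-\theta$, $L=1/\theta$ and $v=\eta t/(2K)$. By Lemma 3(ii), we may take $\mathscr R=\{D\le\theta v\}$.

Assertion (iii) follows from Lemma 1 and (5). □

## 3. Weak and strong moments

The exponent $1+1/K$ in Proposition 4 allows us to integrate, although the supremum over $f$ in $\pi(t)$ is taken separately at each level.

**Proposition 6.** *Let $\eta,L,\beta,\gamma$ be as in Proposition 4. Suppose that $T$ is almost surely $(\beta,L,\Delta)$-rigid, where $\Delta$ is a measurable function of the sample. Then, for all $p\ge1$,*
$$\|Z\|_p\le\gamma(1+\eta)\sigma_p+K(\eta,L)(M+\|\Delta\|_p).$$

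*Proof.* Apply Proposition 4 with $\eta/4$ in place of $\eta$ and with $v=\eta t/(4K)$. By Markov's inequality,
$$\Pr\{Z>\gamma(1+\eta/2)t+KM\}\le\Pr\{4K\Delta/\eta>t\}+K\min(1,\sigma_p/t)^{p(1+1/K)}.$$
Against $pt^{p-1}dt$, the last term has integral $(K+K^2)\sigma_p^p$. Therefore
$$\|Z\|_p\le KM+\gamma(1+\eta/2)\Big(\frac{4K}\eta\|\Delta\|_p+(K+K^2)^{1/p}\sigma_p\Big).$$
This is the result when $p$ exceeds some $p_0(\eta,L)$.

For $p\le p_0$, note that $\max_{k\le n}\|S_k(f)\|_{\mathscr F}$ exceeds $2M$ with probability at most $1/31$, by Ottaviani's inequality. Hoffmann-Jørgensen's inequalities [13, Propositions 6.7 and 6.8] then give $\|Z\|_p\le K(p_0)(M+\|U\|_p)$, and $U\le\Delta$. □

**Theorem 7.** *Assume that $E\|f(X_i)\|_{\mathscr F}<\infty$ for each $i$, and that the variables $f(X_i)$ are either all centered or all nonnegative. For every $p\ge1$,*
$$K^{-1}\|Z\|_p\le EZ+\sigma_p+\|W\|_p\le10\|Z\|_p .$$
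*Moreover, for $0<\eta<1$,*
$$\|Z\|_p\le(1+\eta)\sigma_p+K(\eta)(EZ+\|D\|_p).$$

*Proof.* In both cases $E\|S_I(f)\|_{\mathscr F}\le EZ$, so (1) holds with $M=32EZ$. The upper bounds on $\|Z\|_p$ follow from Proposition 6 and Lemma 3(i), (ii). For the lower bound, Lemma 1 and symmetrization (or positivity) give $\|W\|_p\le4\|b\|_p\le8\|Z\|_p$. □

We describe two situations in which the geometric term is explicit.

Let $d$ be the subgraph dimension of $T$. This is the largest cardinality of a set $A$ for which there are levels $c_i$ such that the vectors $(y_i-c_i)_{i\in A}$, $y\in T$, meet every open orthant. It does not increase under coordinatewise monotone maps. The uniform entropy bound for such sets and Dudley's inequality [20, Theorem 2.6.7 and Corollary 2.2.8] bound $b(T'_w)$ by $K\sqrt{d+1}$ times the Euclidean norm of the envelope $(\min(w_i,U))_{i\le n}$. Hence
$$b(T'_w)\le K\big((d+1)U|w|\big)^{1/2}. \tag{13}$$
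If $T'$ nearly shatters $w$, then (2), applied with $I=\{i\in A;\ \varepsilon_i=1\}$, shows that $b(T'_w)\ge|w|/4$. Thus
$$W\le K(d+1)U. \tag{14}$$

**Corollary 8.** *Let $\mathscr C$ be a countable class of measurable sets containing $\varnothing$. Let $Z$ and $\sigma_p$ refer to the process $\sum_{i\le n}\varepsilon_i1_C(X_i)$, $C\in\mathscr C$. Let $V$ be the largest cardinality of a subset of $\{X_1,\dots,X_n\}$ shattered by $\mathscr C$. For $p\ge1$ and $0<\eta<1$,*
$$\max\big(EZ,\sigma_p,\tfrac12\|V\|_p\big)\le\|Z\|_p\le(1+\eta)\sigma_p+K(\eta)(EZ+\|V\|_p).$$

*Proof.* The lower bound follows from $V\le2b$. Here $d=V$ and $(d+1)U\le2V$. By (13), Lemma 3(iii) applies with $v=KV/\theta^2$. Take $\theta$ small and use Proposition 6. □

For the second application, let $2\le\alpha<\infty$ and $\alpha'=\alpha/(\alpha-1)$. Let $\mathscr B$ be a separable Banach space of type $\alpha'$, so that for some $\kappa$ and all finite sequences,
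$$E\Big\|\sum_i\varepsilon_iy_i\Big\|\le\kappa\Big(\sum_i\|y_i\|^{\alpha'}\Big)^{1/\alpha'} .$$
Euclidean spaces correspond to $\alpha=2$ and $\kappa=1$.

**Corollary 9.** *Let $Y_1,\dots,Y_n$ be independent random vectors in $\mathscr B$. Define $A:\mathscr B^*\to\ell_\alpha^n$ by $Au=(u(Y_i))_{i\le n}$. For $p\ge\alpha$ and $0<\eta<1$,*
$$(E\|A\|^p)^{1/p}\le(1+\eta)\sup_{\|u\|\le1}(E\|Au\|^p)^{1/p}+K(\eta,\alpha,\kappa)\Big(E\|A\|+\big(E\max_{i\le n}\|Y_i\|^p\big)^{1/p}\Big).$$

*Proof.* Take for $\mathscr F$ the functions $|u(\cdot)|^\alpha$, with $u$ in a countable weak-star dense subset of the dual ball. Then $Z=\|A\|^\alpha$ and $U=\max_i\|Y_i\|^\alpha$, and (1) holds with $M=(32E\|A\|)^\alpha$.

The function $x\mapsto\min(|x|^\alpha,w_i)$ has Lipschitz constant $\alpha w_i^{1/\alpha'}$. By (3), the type inequality and Young's inequality,
$$b(T_w)\le3\alpha E_\varepsilon\Big\|\sum_i\varepsilon_iw_i^{1/\alpha'}Y_i\Big\|\le3\alpha\kappa|w|^{1/\alpha'}U^{1/\alpha}\le\theta^2|w|+K(\theta,\alpha,\kappa)U .$$
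Also $(-T)_w=\{0\}$. Apply Lemma 3(iii) with $\theta$ small and Proposition 6 with exponent $p/\alpha$, and take $\alpha$th roots. □

Each of the three quantities on the right is at most $(E\|A\|^p)^{1/p}$, so this estimate is two-sided as well. For fixed $u$, the moments of $\|Au\|^\alpha$ are those of a sum of independent nonnegative variables, and are given up to constants by [8].

## 4. The strong law of large numbers for empirical processes

Let $(a_n)$ be a nondecreasing sequence of positive numbers tending to infinity. It is classical [13, Lemma 7.1] that $\|S_n(f)\|_{\mathscr F}/a_n\to0$ almost surely if and only if this holds in probability and the sums of the $f(X_i)-f(X_i')$ satisfy the strong law, where $(X_i')$ is an independent copy of $(X_i)$. It is therefore enough to treat symmetric variables.

Put $I(k)=\{i;\ 2^k\le a_i<2^{k+1}\}$ for $k\ge0$. In the next two statements, an index $k$ on $Z$, $W$, $D$ or $b$ refers to the sample $(X_i)_{i\in I(k)}$.

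**Theorem 10.** *Let $(X_i)$ be independent and symmetric, and let $\mathscr F$ be a class. Then $\|S_n(f)\|_{\mathscr F}/a_n\to0$ almost surely if and only if the following three conditions hold:*

(i) *$\|S_n(f)\|_{\mathscr F}/a_n\to0$ in probability.*

(ii) *For every $\delta>0$, $\ \sum_k\sup_{f\in\mathscr F}\Pr\{|S_{I(k)}(f)|>\delta2^k\}<\infty$.*

(iii) *$W_k/2^k\to0$ almost surely.*

*The statement remains true with $D_k$ in place of $W_k$.*

Condition (ii) says that, for every sequence $(f_k)$ in $\mathscr F$, the real variables $f_k(X_i)$, $i\in I(k)$, obey the strong law. For $a_n=n$, this is decided by Nagaev's criterion [16].

Under the bound $\|f(X_i)\|_{\mathscr F}\le Ki/\log\log i$ of [11, Theorem 13], condition (iii) follows from (i). Indeed, Lemma 2 with $m=\lceil2\log k/\log q\rceil$ gives $\limsup b_k/2^k\le K/\log q$ for every $q$. This is why no geometric condition appears in that theorem.

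For the variables $\varepsilon_if(X_i)$ and a Vapnik–Chervonenkis subgraph class, possibly unbounded, (14) reduces (iii) to the convergence of $\sum_i\Pr\{\|f(X_i)\|_{\mathscr F}>\delta a_i\}$ for every $\delta>0$.

*Proof of Theorem 10.* The strong law is equivalent to
$$\sum_k\Pr\{Z_k>\delta2^k\}<\infty\qquad\text{for every }\delta>0. \tag{15}$$
Indeed, it implies $Z_k/2^k\to0$ almost surely, which is (15) by independence. Conversely, Lévy's inequality extends (15) to the maximal partial sum of each block, and it remains to sum a geometric series.

Condition (i) is obviously necessary. Conditions (ii) and (iii), in both forms, follow from (15) and Theorem 5(iii).

Assume now (i)–(iii), and fix $\delta>0$. By symmetry, $\Pr\{\|S_I\|_{\mathscr F}>u\}\le2\Pr\{\|S_n\|_{\mathscr F}>u\}$ whenever $I\subset\{1,\dots,n\}$. So, by (i), the block $I(k)$ satisfies (1) with $M=\delta2^k$ when $k$ is large. Theorem 5(i) and condition (ii) give
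$$\sum_k\Pr\{Z_k>2K\delta2^k,\ W_k\le\delta2^k\}<\infty .$$
By (iii) and the Borel–Cantelli lemma, $\limsup Z_k/2^k\le2K\delta$ almost surely. As $\delta$ is arbitrary, (15) follows. The version with $D_k$ follows from Lemma 1. □

In $L_\alpha$, a second use of Theorem 5 turns (iii) into conditions on sums of real variables.

**Corollary 11.** *Let $(X_i)$ be independent symmetric random vectors in a separable space $L_\alpha(\mu)$, with $\mu$ $\sigma$-finite and $2\le\alpha<\infty$. The strong law holds if and only if conditions (i) and (ii) of Theorem 10 hold and, for every $\delta>0$,*
$$\sum_k\sup_g\Pr\Big\{\sum_{i\in I(k)}\int gX_i^2\,d\mu>\delta4^k\Big\}<\infty,\qquad \sum_k\Pr\Big\{\sum_{i\in I(k)}\|X_i\|^\alpha>\delta2^{k\alpha}\Big\}<\infty .$$
*Here $g$ runs over the nonnegative functions in the unit ball of the dual of $L_{\alpha/2}(\mu)$.*

*Proof.* Let $\widetilde Z_k=\|\sum_{i\in I(k)}X_i^2\|_{L_{\alpha/2}(\mu)}$. By the Khintchine–Kahane inequalities, $\widetilde Z_k$ and $b_k^2$ are equivalent up to constants depending on $\alpha$. If the strong law holds, (5) and (15) give $\sum_k\Pr\{\widetilde Z_k>\delta4^k\}<\infty$ for every $\delta>0$. Both series then converge, since $\sum_{I(k)}\|X_i\|^\alpha\le\widetilde Z_k^{\alpha/2}$.

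For the converse, consider the nonnegative class of functions $x\mapsto\int gx^2d\mu$, with $g$ in a countable set that norms the positive cone of $L_{\alpha/2}(\mu)$. Its supremum over the $k$th block is $\widetilde Z_k$. We claim that its parameter $\widetilde W_k$ satisfies
$$\widetilde W_k\le K(\alpha)\Big(\sum_{i\in I(k)}\|X_i\|^\alpha\Big)^{2/\alpha}. \tag{16}$$

The bound is clear for the largest coordinate, and the opposite of the trace nearly shatters nothing. Let the trace nearly shatter $w$, with support $A$. For $I=\{i\in A;\ \varepsilon_i=1\}$, the point $y$ of (2) satisfies
$$\frac14\sum_{A}(5\varepsilon_i-1)y_i=\sum_Iy_i-\frac32\sum_{A\setminus I}y_i\ge w(I)-\frac38|w| .$$
Taking expectations in the signs,
$$|w|\le2E_\varepsilon\Big\|\Big(\sum_A(5\varepsilon_i-1)X_i^2\Big)^+\Big\|_{L_{\alpha/2}(\mu)} .$$
For numbers $z_i\ge0$ with maximum $z>0$, and for $\lambda=1/(13z)$,
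$$E\exp\Big(\lambda\sum_i(5\varepsilon_i-1)z_i\Big)\le\exp\sum_i\Big(\frac{25}2\lambda^2z_i^2-\lambda z_i\Big)\le1 .$$
So the positive part of $\sum(5\varepsilon_i-1)z_i$ has a moment of order $\alpha/2$ at most $K(\alpha)\sum z_i^{\alpha/2}$. Jensen's inequality and Fubini's theorem give (16).

By (i) and (5), $\widetilde Z_k/4^k\to0$ in probability. By (16) and the second series, $\widetilde W_k/4^k\to0$ almost surely. Theorem 5(i) and the first series now give $\widetilde Z_k/4^k\to0$ almost surely, as in the preceding proof. Since $W_k\le4b_k$, condition (iii) holds. □

We turn to nonzero limits. Under Kolmogorov's boundedness condition and the weak law, the upper limit in the law of the iterated logarithm is the scalar one. This was asked in [11] and proved in [12]. The next theorem gives a form of this phenomenon that requires neither bounded summands nor Gaussian behavior.

**Theorem 12.** *Let $(X_i)$ be independent and symmetric, and let $T_n$ be the trace of $\mathscr F$ on $X_1,\dots,X_n$. Assume that $\|S_n(f)\|_{\mathscr F}/a_n\to0$ in probability and that $D(T_n)/a_n\to0$ almost surely. Then there is a nonrandom sequence $(f_n)$ in $\mathscr F$ such that, almost surely,*
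$$\limsup_{n\to\infty}\frac{\|S_n(f)\|_{\mathscr F}}{a_n}=\limsup_{n\to\infty}\frac{|S_n(f_n)|}{a_n}.$$

*Proof.* By the zero-one law, the left side is a constant $\Lambda\in[0,\infty]$, which we may assume positive. Let $0<c<c'<\Lambda$. Choose $\rho>1$ and an integer $l\ge1$ with $c'\rho/(1-\rho^{-l})<\Lambda$. Let $n_k$ be the number of indices $i$ with $a_i\le\rho^k$, and put $J(k)=\{n_{k-l}+1,\dots,n_k\}$.

The series $\sum_k\Pr\{\|S_{J(k)}\|_{\mathscr F}>c'\rho^k\}$ diverges. Otherwise, Lévy's inequality and the Borel–Cantelli lemma would give, for $n_{k-1}<n\le n_k$,
$$\|S_n\|_{\mathscr F}\le c'(\rho^k+\rho^{k-l}+\cdots)+O(1).$$
Since $a_n>\rho^{k-1}$, this contradicts the choice of $\rho$ and $l$.

Restrict $k$ to a residue class modulo $l$ along which the series diverges, and discard the empty $J(k)$. The blocks are now disjoint, so $\|S_{J(k)}\|_{\mathscr F}>c'\rho^k$ infinitely often, almost surely. Their discrepancies are almost surely $o(\rho^k)$, and they satisfy (1) with $M=o(\rho^k)$. Apply Theorem 5(ii) with $t=c\rho^k$ and $(1+\eta)c<c'$. By the Borel–Cantelli lemma, the weak tails are not summable. Hence there are $g_k\in\mathscr F$ with
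$$\sum_k\Pr\{|S_{J(k)}(g_k)|>c\rho^k\}=\infty .$$

Given $X_1,\dots,X_{n_{k-l}}$, the event $|S_{n_k}(g_k)|>c\rho^k$ has conditional probability at least half the $k$th term of this series, by symmetry. The conditional Borel–Cantelli lemma shows that $|S_{n_k}(g_k)|>ca_{n_k}$ infinitely often, almost surely.

Finally let $c_j$ increase to $\Lambda$. By the above, we can choose successive finite intervals of integers, and functions $f_n$ on them, so that with probability at least $1-2^{-j}$ some $n$ in the $j$th interval satisfies $|S_n(f_n)|>c_ja_n$. This sequence has the required property. □

## 5. Random geometry and changes of measure

Scalar criteria such as Nagaev's detect a deviation by tilting the variables separately until the deviation becomes typical. One might hope to replace condition (iii) of Theorem 10 by the stability of the weak law under such changes of measure. The following example rules this out, however much entropy is allowed in advance.

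We take $a_n=n$. We write $Q_i$ for the law of $X_i$ and $\operatorname{Ent}$ for relative entropy.

**Theorem 13.** *Let $(p_k)$ be any sequence of positive numbers. There are independent symmetric variables $X_i$ and a class $\mathscr F$ with the following properties.*

(i) *$\|f(X_i)\|_{\mathscr F}/i\to0$ uniformly, and condition (ii) of Theorem 10 holds.*

(ii) *Under every product law $\bigotimes_i Q_i'$ such that $\sum_{i\in I(k)}\operatorname{Ent}(Q_i'\,|\,Q_i)\le p_k$ for all $k$,*
$$\frac1n\Big\|\sum_{i\le n}|f(X_i)|\Big\|_{\mathscr F}\to0\quad\text{in mean}.$$

(iii) *The strong law fails.*

*Proof.* For $k\ge2$, let $N=N_k=\lfloor(\log_2k)^{1/2}\rfloor$, and let $d=d_k$ be a large integer. Let $G_k$ be disjoint copies of the spaces $\{0,1\}^{d_k}$, with the scalar product modulo $2$. Call $C\subset G_k$ a *clique* if its distinct points are pairwise orthogonal.

For the first $N$ indices of $I(k)$, let $X_i=(\varepsilon_i,V_i)$, with $V_i$ uniform on $G_k$. All other $X_i$ equal a fixed point at which every function vanishes. The class consists of the functions
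$$f(\varepsilon,x)=\frac{2^k}{N_k}\,\varepsilon1_C(x),\qquad C\text{ a clique of }G_k,\quad k\ge2 .$$

For functions $\phi,\psi$ on $G_k$ and independent uniform $V,V'$, Parseval's identity gives
$$\big|E\,\phi(V)\psi(V')(-1)^{\langle V,V'\rangle}\big|\le2^{-d/2}\|\phi\|_2\|\psi\|_2 . \tag{17}$$
With $\phi=\psi=1_C$, this shows that a clique has at most $2^{d/2}+2$ points. For $d$ large, we thus have $\Pr\{S_{I(k)}(f)\ne0\}\le2^{-k}$ for every $f$. Since $N_k\to\infty$, assertion (i) follows.

Under a law as in (ii), let $\phi_i$ be the density of $V_i$, and put $R=\exp(N(p_k+1))$. Call $i$ *good* if $\phi_i(V_i)\le R$. Since $\int\phi_i\log^+\phi_i\le p_k+1$, the expected number of indices that are not good is at most $1$.

Fix $l$ indices. Expand the indicator that their $V_i$ are pairwise orthogonal as
$$\prod_{i<j}\tfrac12\big(1+(-1)^{\langle V_i,V_j\rangle}\big).$$
In each nonconstant term, choose a pair that occurs in it, condition on the other variables and use (17). The probability that the $l$ indices are good and pairwise orthogonal is then seen to be at most
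$$2^{-l(l-1)/2}+R2^{-d/2}.$$
Also, two given indices are good and carry the same point with probability at most $R2^{-d}$.

Take $l=\lceil2\log_2N\rceil+3$, so that $N^l2^{-l(l-1)/2}\le1/N$. If $d$ is large in terms of $N$ and $p_k$, the probability that some clique contains $V_i$ for $l$ good indices is at most $2/N$. Consequently
$$E\Big\|\sum_{i\in I(k)}|f(X_i)|\Big\|_{\mathscr F}\le2^k\,\frac{l+3}N=o(2^k),$$
which proves (ii).

Under the original law, the same expansion shows that all $N$ points of the block are pairwise orthogonal with probability at least $2^{-N(N-1)/2}-2^{-d/2}$. If, in addition, all their signs equal $1$, then $Z_k=2^k$. For $d$ large, this has probability at least $2^{-N^2-1}\ge1/(2k)$. Hence (15) fails. □

In this example each vector $(f(X_i))_{f\in\mathscr F}$ has finitely many nonzero coordinates, so the construction takes place in $c_0$. The first two conditions of Theorem 10 hold, and the strong law fails through the third alone.

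## References

[1] Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33** 514–560.

[2] Dilworth, S. J. and Montgomery-Smith, S. J. (1993). The distribution of vector-valued Rademacher series. *Ann. Probab.* **21** 2046–2052.

[3] Einmahl, U. and Li, D. (2008). Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.* **360** 6677–6693.

[4] Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **20** 1893–1901.

[5] Hitczenko, P. and Montgomery-Smith, S. (2001). Measuring the magnitude of sums of independent random variables. *Ann. Probab.* **29** 447–466.

[6] Kuelbs, J. and Zinn, J. (1979). Some stability results for vector valued random variables. *Ann. Probab.* **7** 75–84.

[7] Latała, R. (1996). Tail and moment estimates for sums of independent random vectors with logarithmically concave tails. *Studia Math.* **118** 301–304.

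[8] Latała, R. (1997). Estimation of moments of sums of independent real random variables. *Ann. Probab.* **25** 1502–1513.

[9] Latała, R. and Oleszkiewicz, K. (1994). On the best constant in the Khinchin–Kahane inequality. *Studia Math.* **109** 101–104.

[10] Latała, R. and Strzelecka, M. (2018). Comparison of weak and strong moments for vectors with independent coordinates. *Mathematika* **64** 211–229.

[11] Ledoux, M. and Talagrand, M. (1989). Comparison theorems, random geometry and some limit theorems for empirical processes. *Ann. Probab.* **17** 596–631.

[12] Ledoux, M. and Talagrand, M. (1990). Some applications of isoperimetric methods to strong limit theorems for sums of independent random variables. *Ann. Probab.* **18** 754–789.

[13] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

[14] Littlestone, N. and Warmuth, M. K. (1986). Relating data compression and learnability. Manuscript, Univ. California, Santa Cruz.

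[15] Lovász, L., Spencer, J. and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European J. Combin.* **7** 151–160.

[16] Nagaev, S. V. (1972). On necessary and sufficient conditions for the strong law of large numbers. *Theory Probab. Appl.* **17** 573–581.

[17] Prokhorov, Yu. V. (1959). Some remarks on the strong law of large numbers. *Theory Probab. Appl.* **4** 204–208.

[18] Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* **81** 73–205.

[19] Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126** 505–563.

[20] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[21] Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.
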